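# How Many Individuals (μ+1) Elitist Search Needs for Maximum Cliques in Planar Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Storch proved that the Metropolis algorithm finds a maximum clique in any planar graph within an expected number of $O(n^2)$ function evaluations, which is optimal, whereas the (1+1) EA needs $\Theta(n^6)$ in the worst case. We ask how much of this gap better operators can close. We work in the (μ+1) elitist black-box model, which allows arbitrary variation and tie-breaking, but no restarts and no memory besides the population.

With one individual, the best worst-case expected number of evaluations is $n^{3-o(1)}$. This also holds for random planar graphs from which an adversary removes edges. Two individuals need $\Omega(n^2\log n)$ expected evaluations in the worst case, and three achieve $O(n^2)$. Hence three is the smallest population size at which this model matches the Metropolis algorithm on planar graphs.

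**Categories and Subject Descriptors:** F.2 [Theory of Computation]: Analysis of Algorithms and Problem Complexity

**General Terms:** Theory, Algorithms

## 1. INTRODUCTION

The maximum clique problem on planar graphs is a natural setting for comparing strategies against local optima. Let $G$ be a graph on $V=\{1,\dots,n\}$, and identify bit-strings with subsets of $V$. The objective function is

$$f_G(x):=\begin{cases}|x|&\text{if $x$ is a clique of $G$,}\\-\infty&\text{otherwise.}\end{cases}$$

A *step* is one query to $f_G$. We count the steps until a maximum clique is queried.

Storch [8] determined the worst-case expected number of steps of four heuristics with optimal parameters. The (1+1) EA needs $\Theta(n^6)$ steps and restarted local search needs $\Theta(n^4)$. Local search with a population of linear size needs $\Theta(n^2)$. So does the Metropolis algorithm, which has a single individual but accepts worsenings. No black-box algorithm is asymptotically faster.

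These results concern particular operators. They leave open whether the Metropolis algorithm needs its worsenings, and whether an elitist population has to be large. The model of Doerr and Lengler [2] makes both questions precise.

**ALGORITHM 1. (μ+1) elitist algorithm**

1. Query μ search points, each drawn depending on the previous ones and their values. They form the multiset $X$.
2. Query a point $y$ drawn from a distribution that depends only on $X$ and the values of its members.
3. Add $y$ to $X$ and delete a member of smallest value. Ties are broken by any randomized rule depending on $X$, $y$, and their values.
4. Goto 2.

The rules may depend on $n$ and on the vertex numbers in any way. They may use crossover, position-dependent mutation rates, or knowledge of the problem. In [2] only the ranking of the values is visible. Our lower bounds hold with the values visible, and our algorithms use only the ranking.

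Let $E_\mu(n)$ be the infimum, over these algorithms, of the worst-case expected number of steps on planar graphs. We prove

$$E_1(n)=n^{3-o(1)},\qquad E_2(n)=\Omega(n^2\log n),\qquad E_\mu(n)=\Theta(n^2)\ \text{ for constant }\mu\ge3 .$$

The first bound comes from a dilemma. An algorithm holding an edge must decide how often to try a third vertex. If it rarely does, it is slow to find a single triangle among many isolated edges. If it often does, it accepts one of many isolated triangles before it sees a hidden 4-clique, and then it must guess three vertices at once. The difficulty is that the algorithm may act differently on every edge, and may use the vertex numbers of its current edge as memory. We use Ramsey's theorem to choose instances on which this does not help.

To our knowledge, the best previous lower bound for all elitist algorithms on this problem was the unrestricted $\Omega(n^2)$ of [8]. Storch's sequel [9] studies population sizes and operators of specific heuristics on sparse graphs. Doerr and Lengler proved exponential elitist lower bounds for constructed functions with two peaks [2], and a tight quadratic bound for LeadingOnes [4]. The closest separation is due to Wang, Zheng, and Doerr [10]. On the benchmark DLB, the Metropolis algorithm takes $O(n^2)$ steps, while *unary unbiased* (1+1) elitist algorithms take $\Omega(n^3)$. Our separation holds for a classical combinatorial problem and assumes no symmetry of the operators.

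We borrow three ideas. A triangle serves as a trap beside a 4-clique in [8, Lemma 5]. Ramsey's theorem makes algorithms order-invariant in [7, 11]. Search points serve as storage in [1, 3].

Section 2 provides the tools for the lower bounds. Sections 3, 4, and 5 treat one, two, and at least three individuals. Section 6 collects the results and covers semi-random planar graphs, and Section 7 concludes.

## 2. PRELIMINARIES

A planar graph has $O(n)$ cliques, and none has more than four vertices [8, Lemma 2]. All our hard instances are disjoint unions of cliques with at most four vertices, so they are planar.

We write $G+H$ for the union of two edge sets on $V$, and identify a clique with its edges where convenient. A query *touches* a set $W$ if it is a subset of $W$ with at least two vertices. If edges are added inside a set $W$ of isolated vertices, then a run with the same random bits is unchanged until it touches $W$.

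For the lower bounds, fix an algorithm with $\mu\in\{1,2\}$ and an integer $r\ge100$, and put $N:=n^{1/r}$. Implied constants do not depend on the algorithm, $n$ is large, and we omit rounding to integers.

Let $t:=\emptyset$ if $\mu=1$, and $t:=\{1,2,3\}$ if $\mu=2$. The algorithm is *at* $x$ if its population is $\{x\}$ or $\{t,x\}$, respectively. For a pair $x$ and a set $y\ne x$ with $|y|\ge2$, let $q(x,y)$ be the probability of moving from $x$ to $y$ in one step, provided that $x$, $y$, and $t$ are cliques. It does not otherwise depend on the graph, and $\sum_y q(x,y)\le1$.

Up to a stopping time, the expected number of moves of a given kind equals the expected sum of their one-step probabilities. We use this to turn inequalities between one-step probabilities into inequalities between expected numbers of moves.

For $p\in[0,1]$, let $\langle p\rangle$ be the least integer power of $N$ that is at least $\max\{p,n^{-3}\}$. It takes $3r+1$ values, and $p>\langle p\rangle/N$ unless $\langle p\rangle=n^{-3}$. Hence

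$$\langle p\rangle=\langle p'\rangle\quad\Longrightarrow\quad p\le Np'+n^{-3}.\tag{1}$$

The *pattern* of $(x,y)$ is obtained by replacing each vertex by its rank in $x\cup y$.

**LEMMA 2.** *Let the pairs in $V\setminus t$ be colored with $O(1)$ colors. There is a family $\mathcal W$ of $\Omega(n^{59})$ subsets of $V\setminus t$, each of size 59, with the following properties.*

1. *All pairs contained in members of $\mathcal W$ have the same color. For distinct $x,y\subseteq W\in\mathcal W$ with $|x|=2$ and $|y|\in\{2,3\}$, the value $\langle q(x,y)\rangle$ depends only on the pattern of $(x,y)$, and not on $W$.*
2. *Let $y\subseteq W\in\mathcal W$, and let every individual be a clique contained in $W$ or in $t$. If $i$ vertices of $y$ belong to no individual, then the next query is $y$ with probability at most $N/n^i$.*

PROOF. Part 1. Color each set of three, four, or five vertices by the table, indexed by patterns, of the values $\langle q(x,y)\rangle$ for which $x\cup y$ is this set. There are $O(1)$ colors. By Ramsey's theorem [5], there is a constant $R$ such that every $R$-set contains a 59-set whose $i$-subsets are monochromatic for each $2\le i\le5$. Each 59-set lies in $O(n^{R-59})$ sets of size $R$. So there are $\Omega(n^{59})$ such 59-sets, and $\Omega(n^{59})$ of them use the same colors.

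Part 2. There are $O(n^j)$ populations that cover $j\le 59$ vertices outside $t$. Their members are cliques, so their values are determined. For each of these populations, fewer than $n^i/N$ sets are queried with probability above $N/n^i$. The other vertices of $W$ can be chosen in $O(n^{59-i-j})$ ways. Thus only $O(n^{59}/N)$ sets violate Part 2, and we discard them. □

Let $\gamma$ be the largest value of $\langle q(x,y)\rangle$ on $\mathcal W$ over the three patterns with $x\subset y$ and $|y|=3$. Fix a pattern attaining it. It selects one pair in every triple, which we call the *key* of the triple.

Early in a run, an algorithm can store much information in a non-clique. The next lemma deals with this period. The *opening* of a run lasts until μ queries have returned a value of at least 2, but for at most $n^3/N$ steps.

**LEMMA 3.** *Let $\mathcal W'$ be a family of $\Omega(n^{59})$ sets, each consisting of 59 isolated vertices of a graph $G$. For some $j\le\mu$ there are $\Omega(n^{2j+11})$ pairs $(Z,U)$ with the following properties.*

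1. *$Z$ is a matching with $j$ edges, and $U$ is a set of 11 other vertices. Both lie in one member of $\mathcal W'$, and no vertex of $Z$ lies between two vertices of $U$.*
2. *With probability at least $10^{-7}$, the opening on $G+Z$ does not touch $U$.*

PROOF. Fix $W\in\mathcal W'$ and the random bits, and start with $Z=\emptyset$. As long as the opening on $G+Z$ queries a pair in $W\setminus V(Z)$, add the first such pair to $Z$. This leaves the run before that query unchanged and gives the query the value 2. The added pairs are queried in the order in which they are added, so the procedure stops after at most μ rounds.

There are at most $(\binom{59}{2}+1)^2$ possible outcomes. Hence some $Z$ is the outcome with probability above $3\cdot10^{-7}$. Its vertices split the at least 55 remaining vertices of $W$ into at most five intervals. Choose $U$ inside one of them.

A pair $(Z,U)$ with $|Z|=j$ arises from $O(n^{59-2j-11})$ sets $W$. So for some $j$ we obtain $\Omega(n^{2j+11})$ pairs. For each of them, with probability above $3\cdot10^{-7}$, no pair in $U$ is queried in the opening.

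A query with at least three vertices is contained in $O(n^8)$ sets of size 11. Summed over all $(Z,U)$, the probability that such a query touches $U$ in the opening is therefore $O(n^{2j+11}/N)$. We discard the $o(n^{2j+11})$ pairs for which it exceeds $10^{-7}$. □

## 3. ONE INDIVIDUAL

A simple operator already improves the bound $n^6$ to $n^3$. We define it for every μ.

**ALGORITHM 4. (μ+1) SE (Sample and Extend)**

1. Let $X$ consist of μ copies of $\{1\}$.
2. With probability $1/3$ each, let $y$ be a uniform pair, a uniform triple, or $x\cup\{v\}$ for a uniform $x\in X$ and a uniform $v\notin x$.
3. If $y$ is at least as good as a worst member of $X$, it replaces such a member.
4. Goto 2.

**LEMMA 5.** *Let μ be constant, and let $G$ be a planar graph with clique number ω. The (μ+1) SE queries a clique of size $\min\{\omega,3\}$ within $O(n^2)$ expected steps, and a maximum clique within $O(n^3)$ expected steps.*

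PROOF. This is clear for $\omega\le2$. Let $i\in\{2,3\}$, and let $C$ be an $i$-clique contained in a larger clique. Consider the run until a clique of size above $i$ is queried.

Within $O(n^i)$ expected steps, $C$ is sampled and accepted. It can be displaced only when all members have size $i$, and then only by a uniformly sampled $i$-clique. This has probability $O(n^{1-i})=O(1/n)$ per step, while $C$ is extended with probability $\Omega(1/n)$ per step. So $O(1)$ expected attempts suffice, and a clique of size above $i$ is queried within $O(n^i)$ expected steps. For $i=2$, the first such clique is a triangle. □

We state the lower bound in a form that also serves the semi-random model.

**LEMMA 6.** *Let $\delta>0$ and $0<c\le1/4$ be constants, and fix a (1+1) elitist algorithm. Let $B_1,\dots,B_{cn}$ be a uniformly random sequence of disjoint 4-sets. With probability $\Omega(1)$, there are subsets $C_i\subseteq B_i$ with the following property. On the graph formed by the cliques $C_i$, with probability at least $10^{-8}$, the algorithm queries no maximum clique within $n^{3-\delta}$ steps.*

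PROOF. Choose $r\ge5/\delta$ and put $\tau:=n^3/N^5$. Apply Lemma 2 with one color, and then Lemma 3 to $\mathcal W$ and the empty graph. Call the resulting pairs $(Z,U)$ *admissible*, and write $U=\{u_1<\dots<u_{11}\}$.

Our graph will consist of $Z$, a unique maximum clique $C$, and further cliques called *decoys*. Each decoy will lie, together with $C$, in a set $U$ such that $(Z,U)$ is admissible.

The runs on this graph and on $Z$ agree until a clique with at least two vertices is queried. By Lemma 3, with probability at least $10^{-7}$, either this does not happen within τ steps or that clique is disjoint from $C$. So it suffices to show that, starting at such a clique, $C$ is found within τ steps with probability $o(1)$.

From a clique outside $C$, a subset of $C$ with at least three vertices is queried with probability $O(N/n^3)$, by Part 2 of Lemma 2. Over τ steps this contributes $o(1)$. It remains to consider *entries*, that is, moves from an edge outside $C$ to an edge of $C$.

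We draw $Z$ uniformly from $B_1$ (it is empty if $j=0$) and distinguish two cases.

**Case 1: $\gamma\le N^3/n^2$.** Draw a triple $C$ uniformly from $B_2$. With probability $\Omega(1)$, there are $\Omega(n^8)$ sets $U$ such that $(Z,U)$ is admissible and $C=\{u_3,u_6,u_9\}$. Assume that this holds.

Let ρ be the largest value of $\langle q(x,z)\rangle$ over the six patterns of two disjoint pairs. The set $U\setminus C$ has two vertices in each of the four intervals determined by $C$. Hence, for every pair $x\subset C$, it contains a pair $z$ with $\langle q(x,z)\rangle=\rho$. As $U$ varies, these pairs form a set $P_x$ of size $\Omega(n^2)$.

Draw a uniform pair from each of $B_3,\dots,B_{cn}$, and keep it as a decoy if it lies in some $P_x$. The number of decoys in $P_x$ has mean $\Omega(n)$. Its variance is $O(n)$, because any two drawn pairs are independent up to total variation distance $O(1/n)$. So with probability $1-o(1)$, each of the three sets $P_x$ contains $\Omega(n)$ decoys.

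The expected number of entries in τ steps is at most $3\rho\tau$. If $\rho=n^{-3}$, this is $o(1)$. Otherwise, from every edge of $C$, the algorithm moves to a decoy with probability $\Omega(n\rho/N)$ and queries $C$ with probability at most γ. An entry therefore leads to $C$ before the next exit with probability $O(\gamma N/(n\rho))$. The total probability is $O(\tau\gamma N/n)=O(1/N)$.

**Case 2: $\gamma>N^3/n^2$.** Both sides are powers of $N$, so $\gamma\ge N^4/n^2$. Let $C:=B_2$. With probability $\Omega(1)$, there are $\Omega(n^7)$ sets $U$ such that $(Z,U)$ is admissible and $C=\{u_4,\dots,u_7\}$. Assume that this holds. For each such $U$, call $\{u_1,u_2,u_3\}$ and $\{u_8,u_9,u_{10}\}$ *partners*. There are $\Omega(n^6)$ pairs of partners.

Draw a uniform triple from each of $B_3,\dots,B_{cn}$. The number of pairs of partners among them has mean $\Omega(n^2)$ and is at most $n^2$. So it is $\Omega(n^2)$ with probability $\Omega(1)$.

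For the key $x$ of a drawn triple, the sum of $q(x,z)$ over all pairs $z$ in the other drawn triples has mean $O(1/n)$. Delete the triples for which this sum exceeds $N/n$. By Markov's inequality, with probability $1-o(1)$ only $o(n)$ triples are deleted. The partner graph then still has $\Omega(n^2)$ edges, so it has a nonempty subgraph of minimum degree $\Omega(n)$. The triples of this subgraph become the decoy triangles.

From the key of a decoy, the algorithm moves to that triangle with probability at least $\gamma/N\ge N^3/n^2$. It moves to another edge with probability $O(N/n)$, by the deletion rule and Part 2 of Lemma 2. From a triangle it never returns to an edge. Thus every visit to a key is the last one with probability $\Omega(N^2/n)$. The expected number of moves to keys of decoys in the whole run is therefore $O(n/N^2)$.

Now let $z$ be any edge outside $C$. There are $\Omega(n)$ keys $x$ of decoys such that $\langle q(z,x)\rangle=\langle q(z,y)\rangle$ for all six edges $y$ of $C$, because the patterns agree:

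- If $z$ belongs to a decoy, take the keys of its partners. They lie on the same side of $z$ as $C$ does.
- If $z\in Z$, take all keys and use Part 1 of Lemma 3.

By (1),

$$\sum_{y\subset C,\ |y|=2}q(z,y)\le 6n^{-3}+O(N/n)\sum_{x\text{ key of a decoy}}q(z,x).$$

So the expected number of entries in τ steps is at most $6\tau/n^3+O(N/n)\cdot O(n/N^2)=o(1)$. □

## 4. TWO INDIVIDUALS

A second individual lets the algorithm accept one triangle without being trapped. However, that triangle then occupies its place for good. We first show that the remaining individual is polynomially too slow. We then show that the algorithm cannot rule out a 4-clique reliably enough before it accepts the triangle.

Fix a (2+1) elitist algorithm. Put $r:=100$, $\tau:=n^2N$, and $\theta:=1/(nN)^2$. Call a pair $x\subseteq V\setminus t$ *mobile* if at least $n^2/N^{13}$ pairs $z\subseteq V\setminus t$ satisfy $q(x,z)\ge\theta$.

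Color $x$ by whether it is mobile, and by the values $\langle q(x,z)\rangle$ and $\langle q(z,x)\rangle$ for the three pairs $z\subset t$. Let $\mathcal W$ be given by Lemma 2. Let $h$ be the largest of the three values $\langle q(x,z)\rangle$ in the common color, and put $\gamma':=\max\{\gamma,N/n^2\}$.

**LEMMA 7.** *There are a matching $M$ in $V\setminus t$ with at most $N^{36}$ edges, and a family $\mathcal W'\subseteq\mathcal W$ of $\Omega(n^{59})$ sets disjoint from $M$, with the following property.*

*For every $(Z,U)$ as in Part 1 of Lemma 3, there is a graph $J$ on $U$ that consists of a 4-clique $C$ and possibly a disjoint triangle. On $t+M+Z+J$, the algorithm started at $t$ or at any edge of $t+M+Z$ needs $\Omega(\tau)$ expected steps to query $C$.*

PROOF. We choose $M$ below, and obtain $\mathcal W'$ by discarding $o(n^{59})$ members of $\mathcal W$. We always discard the sets that meet $M$. We also discard the sets that contain some $y$ with $|y|\in\{3,4\}$ and $q(z,y)>N^{37}/n^3$ for an edge $z\in M$. There are $O(|M|\,n^{59}/N^{37})$ of these.

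By this and Part 2 of Lemma 2, a direct move from outside $J$ to a clique of $J$ with at least three vertices occurs within τ steps with probability $O(\tau N^{37}/n^3)=o(1)$.

In the first three cases, $J$ is just a 4-clique $C\subset U$, and we show that $C$ is found within τ steps with probability $o(1)$. Let $W\in\mathcal W'$ contain $Z$ and $U$. Call an edge $z$ of $t+M$ *$L$-remote* if the run on $t+M$ started at $z$ leaves $W$ untouched for $L$ steps with probability at least $1/2$.

Suppose that $L\le\tau$, and that from every edge of $C$ the algorithm moves to an $L$-remote edge with probability at least λ. With probability at least $1/2$, such a move is followed by $L$ steps outside $C$. These periods are disjoint, so the expected number of such moves within τ steps is $O(\tau/L)$. Hence $O(\tau/(L\lambda))$ expected steps are spent at edges of $C$. Each of them queries a subset of $C$ with at least three vertices with probability at most $5\gamma'$. Thus $C$ is found within τ steps with probability

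$$O\!\left(\frac{\gamma'\tau}{L\lambda}\right)+o(1).\tag{2}$$

**Case 1: $h\ge N^4\gamma'$.** Let $M:=\emptyset$. By Part 2 of Lemma 2, the edges of $t$ are $L$-remote for some $L=\Theta(n^2/N)$. We may take $\lambda=h/N\ge N^3\gamma'$, and the first term of (2) is $O(1/N)$.

**Case 2: $\gamma'\le N^5/n^2$ and the common color is mobile.** Draw $N^{36}$ independent uniform pairs from $V\setminus t$. With probability $1-o(1)$ they are disjoint. By Chernoff and union bounds, with probability $1-o(1)$ every mobile $x$ has $q(x,z)\ge\theta$ for at least $N^{23}$ of them. Fix such a matching $M$ and let $L:=n^2/N^{14}$.

A fixed query touches a uniform member of $\mathcal W$ with probability $O(n^{-2})$. So, on average over $W$, only $O(N^{22})$ edges of $M$ are not $L$-remote. Discard the sets $W$ for which this number exceeds $N^{23}/2$. Then $\lambda=N^{23}\theta/2$ is possible, and the first term of (2) is $O(N^5\cdot N^{15}/N^{21})=O(1/N)$.

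**Case 3: $h<N^9/n^2$ and the common color is not mobile.** There are $\Omega(n^2)$ pairs of the common color. Let $M$ consist of $N^{12}$ disjoint ones. Discard $W$ if it contains a pair $y$ with $q(z,y)\ge\theta$, where either $z\in M$ or $z$ is a pair in $W\setminus y$. No such $z$ is mobile, so this removes $O(n^{59}/N)$ sets.

A move from $M+Z$ to an edge of $C$ now occurs within τ steps with probability at most $6\theta\tau=O(1/N)$.

The expected number of moves from $M+Z$ to edges of $t$ in these steps is at most $3h\tau=O(N^{10})$. Hence, until $C$ is first entered, the expected number of moves from edges of $t$ to $M$ is also $O(N^{10})$. For each edge $z$ of $t$, the coloring and (1) give

$$\sum_{y\subset C,\ |y|=2}q(z,y)\le6n^{-3}+6N^{-11}\sum_{x\in M}q(z,x).$$

So $C$ is first entered from an edge of $t$ within τ steps with probability $O(1/N)$.

**Case 4: none of the above.** Then $h<N^4\gamma'$. If $\gamma'\le N^5/n^2$, Case 2 or 3 would apply. So $\gamma'=\gamma\ge N^6/n^2$. Let $M:=\emptyset$, and let $J$ consist of a 4-clique $C$ and a disjoint triangle $D$ with key $x$.

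If the algorithm stays outside $J$ for τ steps with probability at least $1/2$, we are done. Assume otherwise. For each edge $z$ of $t+Z$, the value $\langle q(z,y)\rangle$ is the same for all nine edges $y$ of $J$. For $z\subset t$ this follows from the coloring, and for $z\in Z$ from the patterns. By (1), the first move into $J$ therefore leads to $x$ with probability at least $(1/2-o(1))/(9N)$.

From $x$, the algorithm moves to $D$ with probability at least $\gamma/N$. It moves to a clique other than $D$ or $t$ with probability $O(N/n+h)$. So its next move leads to $D$ or $t$ with probability

$$\Omega(\min\{\gamma n/N^2,\ N^{-5}\})=\Omega(N^4/n).$$

After that, both individuals belong to $\{t,D\}$ until a subset of $C$ with at least three vertices is queried. By Part 2 of Lemma 2, this takes $\Omega(n^3/N)$ expected steps. The expected number of steps is thus

$$\Omega\!\left(\frac1N\cdot\frac{N^4}{n}\cdot\frac{n^3}{N}\right)=\Omega(\tau).\qquad\square$$

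**LEMMA 8.** *Every (2+1) elitist algorithm needs $\Omega(n^2\log n)$ expected steps on some planar graph.*

PROOF. Let $T<\infty$ be its worst-case expected number of steps. Apply Lemma 3 to $t+M$ and $\mathcal W'$. Fix a matching $Z$ that occurs with $\Omega(n^{11})$ sets $U$, and draw $U$ uniformly among these. Any fixed query touches $U$ with probability $O(n^{-2})$.

Independently of $U$, run the algorithm on $G_0:=t+M+Z$, whose only maximum clique is $t$. If the opening ends with two edges in the population, let the *middle part* consist of the following steps, up to the first query of $t$. Otherwise the middle part is empty. Its expected length is at most $T$. It uses only $O(N^{72})$ different populations, since $G_0$ has $O(N^{36})$ edges.

Condition on $U$, on the whole opening, and on the sequence of populations in the middle part. By the Markov property, the queries of the middle part are then independent. A query that changes the population is a clique of $G_0$ and does not touch $U$. A query that leaves a population $X$ unchanged has a conditional distribution that depends only on $X$. Let $p_X(U)$ be the probability that it touches $U$, and let $S$ be the sum of these probabilities over all such steps.

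For every $X$, the mean of $p_X(U)$ is $O(n^{-2})$. So with probability $1-O(N^{72}/n^2)=1-o(1)$, all $p_X(U)$ are at most $1/2$. Since $U$ is independent of the run, $S$ has mean $O(T/n^2)$. By Markov's inequality and Part 2 of Lemma 3, the following hold together with probability $\Omega(1)$:

- the opening does not touch $U$;
- all $p_X(U)$ are at most $1/2$;
- $S=O(T/n^2)$.

Given these events, the middle part leaves $U$ untouched with probability at least $e^{-2S}$, because $1-p\ge e^{-2p}$ for $0\le p\le1/2$.

If neither part touches $U$, the run on $G_0+J$ has been the same so far. It has then either spent $n^3/N\ge\tau$ steps in the opening or reached one of the starting states of Lemma 7. Averaging over $U$ gives

$$T\ge e^{-O(T/n^2)}\cdot\Omega(n^2N).$$

Taking logarithms yields $T/n^2=\Omega(\log N)=\Omega(\log n)$. □

## 5. THREE INDIVIDUALS

With three individuals, one holds the first triangle $t$, which is now arbitrary. The other two imitate the up-and-down walk of the Metropolis algorithm while staying at value 2. They represent a triangle by two of its edges, and the order of the vertices records whether the third edge has been checked.

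Let $g$ be the pair of the two smallest vertices of $t$. A copy of $g$ marks a free place. Let $R$ be the multiset of members other than $t$ and the copies of $g$. To *offer $y$ for $x$* means to query $y$ and, if it is a clique, to replace one copy of $x$ by it. Below, $a<b<c$ are vertices outside $t$, and $ab$ stands for $\{a,b\}$.

**ALGORITHM 9. (μ+1) SE\*, for μ ≥ 3**

1. Run the (μ+1) SE until the population contains a triangle $t$.
2. With probability $1/2$, query a uniform 4-set with at least two vertices in $t$. Otherwise, act according to $R$.
   - (a) $R=\emptyset$: offer a uniform pair in $V\setminus t$ for $g$.
   - (b) $R=\{ab\}$: with probability $1/n$, offer $g$ for $ab$. Otherwise draw $v\in V$ uniformly. If $v>b$ and $v\notin t$, offer $av$ for $g$; if not, query $\emptyset$.
   - (c) $R=\{ab,ac\}$: offer $bc$ or $g$ for $ac$, each with probability $1/2$.
   - (d) $R=\{ab,bc\}$: with probability $1/n$, offer $g$ for $bc$. Otherwise query $\{a,b,c,v\}$ for a uniform $v\notin\{a,b,c\}$.
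   - (e) Any other $R$: offer $g$ for a smallest member of $R$.
3. Goto 2.

The population determines which rule applies. Every replacement removes a worst member, and until a 4-clique is found every discarded query is worse than all members. So this is an instance of Algorithm 1.

**LEMMA 10.** *For constant $\mu\ge3$, the (μ+1) SE\* finds a maximum clique of any planar graph within $O(n^2)$ expected steps.*

PROOF. By Lemma 5, we may assume that there is a 4-clique $C$ and that $t$ has been found. If $|C\cap t|\ge2$, then $C$ is queried with probability $\Omega(n^{-2})$ in every step. So assume that $C$ has three vertices outside $t$.

Let $m$ be the number of edges disjoint from $t$. Let $k(ab)$ be the number of triangles whose two smallest vertices are $a$ and $b$. The numbers $k(ab)$ sum to $O(n)$.

Starting from $R=\{ab\}$, at most $2n$ expected steps are spent in (b) until $R=\emptyset$. Each causes at most one visit to (c), which lasts $O(1)$ expected steps. Each leads on to (d) with a given vertex $c$ with probability at most $1/n$, and only if $\{a,b,c\}$ is a triangle. A visit to (d) lasts $O(n)$ expected steps and returns to $\{ab\}$. Hence $R=\emptyset$ is reached within $O(n(1+k(ab)))$ expected steps. Rule (e) reduces $|R|$, so $R=\emptyset$ holds for the first time within $O(n^2)$ expected steps.

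Divide the rest of the run into rounds at the returns to $R=\emptyset$. A round waits $O(n^2/m)$ expected steps for an edge, and this edge is uniform among the $m$ candidates. The expected length of a round is therefore

$$O(n^2/m)+\frac1m\sum_{ab}O\big(n(1+k(ab))\big)=O(n^2/m).$$

Let $a<b<c$ be vertices of $C\setminus t$. A round starts with $ab$ with probability $1/m$. It then reaches $\{ab,bc\}$ with probability $\Omega(1)$, since a step in (b) leads on to this state with probability $\Omega(1/n)$ and ends the round with probability $O(1/n)$. In the same way, it then queries $C$ with probability $\Omega(1)$. The rounds are independent and identically distributed. By Wald's identity, the expected total is $O(m)\cdot O(n^2/m)=O(n^2)$. □

## 6. WORST-CASE AND SEMI-RANDOM PLANAR GRAPHS

As in [8], let $\mathcal G_n$ be a uniformly random planar graph on $V$. The semi-random graph $\mathcal G_n^-$ arises when an adversary removes arbitrary edges from $\mathcal G_n$. The adversary knows the algorithm but not its random bits.

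**THEOREM 11.** *Let $\delta>0$ be constant. The (μ+1) elitist black-box complexity $E_\mu(n)$ of finding a maximum clique in planar graphs satisfies the following bounds.*

| population size | lower bound | upper bound |
|---|---|---|
| $\mu=1$ | $\Omega(n^{3-\delta})$ | $O(n^3)$ |
| $\mu=2$ | $\Omega(n^2\log n)$ | $O(n^3)$ |
| constant $\mu\ge3$ | $\Omega(n^2)$ | $O(n^2)$ |

*The first row also holds for $\mathcal G_n^-$ against a worst-case adversary, in expectation over the random graph and the random bits of the algorithm.*

PROOF. The upper bounds are Lemmas 5 and 10. The first two lower bounds are Lemmas 6 and 8. The third holds for all black-box algorithms, already on graphs with a single edge [8, Lemma 18].

It remains to prove the lower bound for $\mathcal G_n^-$. For a constant $c>0$, with probability $1-e^{-\Omega(n)}$, the graph $\mathcal G_n$ has at least $cn$ 4-cliques that are each joined to the rest of the graph by at most one edge ([8, Lemma 3], based on [6, Theorem 4.1]). These cliques are disjoint, since at least three edges leave a 4-clique that meets another one.

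The adversary chooses a uniformly random sequence of $cn$ of them. The distribution of $\mathcal G_n$ is invariant under permutations of $V$, so this is a uniformly random sequence of disjoint 4-sets. With probability $\Omega(1)$, Lemma 6 supplies a hard graph inside these cliques, and the adversary removes all other edges. □

## 7. CONCLUSIONS

On planar graphs, a better operator lowers the exponent of single-individual elitist search from 6 to 3, and no operator lowers it further. The Metropolis algorithm thus keeps an advantage of $n^{1-o(1)}$ over every (1+1) elitist algorithm. With problem-specific operators, the linear population used in [8] can be reduced to three individuals at the same asymptotic cost, but not to two.

Two gaps remain. We do not know whether $E_1(n)=\Theta(n^3)$, and the order of $E_2(n)$ is open between $n^2\log n$ and $n^3$.
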